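# Chain Graph Factorization from the Point of View of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený (1998) showed that if a chain graph is Markov equivalent to a Bayesian network, then its discrete Markovian distributions are exactly the factorizable ones, with no assumption of positivity. The paper gives a short proof from the definitions. Variables are summed out of the product formula of the network, and one coin-tossing example shows that every resulting factor lives on a complete set. Neither a graphical criterion of Markov equivalence nor the theory of decomposable graphs is used.

The known characterization of these chain graphs by decomposability is then obtained as a consequence, together with the fact that the theorem holds for no other chain graph.

## 1 INTRODUCTION

A chain graph can specify a class of probability distributions in two ways: by conditional independence statements or by a product formula. The two agree on strictly positive distributions (Frydenberg 1990) but may differ in the presence of zeros (Moussouris 1974). The main factorization result of (Studený 1998), Proposition 4.1 of that paper together with its Lemma 3.1, says that they agree on all discrete distributions if the chain graph is Markov equivalent to a Bayesian network.

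The original proof replaces the given network by another one, adapted to the chain graph. It is brief, but it rests on three substantial results.

1. Two chain graphs are Markov equivalent iff their underlying graphs and their complexes coincide (Frydenberg 1990).

2. A chain graph equivalent to a Bayesian network has decomposable closure graphs (Andersson et al. 1997).

3. The cliques of a decomposable graph have a running intersection ordering with any prescribed first clique (Lauritzen 1996).

The only other route known to me goes through the graphical characterization of factorization equivalence in (Studený et al. 2009), which is derived from a theory of merging components. Both routes require an analysis of what equivalent graphs look like.

The purpose of this paper is to show that this analysis can be omitted. We take any equivalent network and compute its marginals. The factors so obtained already have the required form, because two variables can share a factor only if the network is able to make them conditionally dependent.

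Section 2 fixes notation. Section 3 contains two routine lemmas, proved here so that nothing has to be quoted. Section 4 gives the new argument and the theorem. Section 5, which the proof does not need, derives the graphical characterization from the theorem. Section 6 (Conclusions) compares the proofs.

## 2 BASIC CONCEPTS

The terminology follows (Studený 1998). The variables form a non-empty finite set $N$, and $AB$ abbreviates $A\cup B$.

### 2.1 GRAPHS

A *chain graph* $G$ over $N$ has lines and arrows as edges, at most one between two nodes. Its *components*, the maximal sets connected by lines, can be arranged in a *chain* $C_1,\dots,C_n$ so that each arrow leads from an earlier component to a later one. The set $pa(C)$ of *parents* of a component $C$ consists of the nodes sending an arrow into $C$.

The set $an(A)$ of *ancestors* of $A$ consists of $A$ and the nodes from which $A$ can be reached along lines and forward arrows. A set $E$ is *ancestral* if $an(E)=E$; it is then a union of components. Its *moral graph* $M(E)$ is the undirected graph obtained from the induced subgraph $G_E$ by dropping directions and making $pa(C)$ complete for every component $C\subset E$. The *closure graph* $H(C)$ is obtained from $G_{C\cup pa(C)}$ by dropping directions and making $pa(C)$ complete. Thus $H(C)$ is a subgraph of $M(E)$ whenever $C\subset E$.

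A *Bayesian network* (acyclic directed graph) is a chain graph without lines. Its closure graphs are the complete graphs on the *families* $F(w)=\{w\}\cup pa(w)$.

### 2.2 PROBABILITY

A *distribution over* $N$ consists of non-empty finite sets $\mathbf X_i$, $i\in N$, which may be chosen freely, and a probability function $P$ on their product. We write $P^A$ for the marginal on $A$, with $P^\emptyset=1$. We put $P_{A|B}=P^{AB}/P^B$, with value $0$ where $P^B$ vanishes.

For disjoint sets $A,B,R$, *conditional independence* $A\perp\!\!\!\perp B\mid R$ means that $P_{A|BR}=P_{A|R}$ wherever $P^{BR}>0$, that is,

$$P^{ABR}\cdot P^R=P^{AR}\cdot P^{BR}.$$

Equivalently, $P^{ABR}$ has the form $f(\mathbf x_{AR})\,g(\mathbf x_{BR})$.

## 3 FACTORIZATION FORMULA

This section recalls the two ways of relating a distribution to a chain graph $G$. Both lemmas are standard; compare (Lauritzen et al. 1990) and (Frydenberg 1990).

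### 3.1 FACTORIZABLE DISTRIBUTIONS

A function is *factorizable according to* an undirected graph if it is a product of non-negative functions, each depending only on the variables of a complete set. Grouping the factors gives the usual form with one factor per clique. A distribution $P$ is *factorizable with respect to* $G$ if

(a) $P=\prod_C P_{C|pa(C)}$, the product being over all components, and

(b) each $P_{C|pa(C)}$ is factorizable according to $H(C)$.

### 3.2 MARKOVIAN DISTRIBUTIONS

A triplet $\langle A,B|R\rangle$ of disjoint sets is *represented* in $G$ if $R$ meets every path from $A$ to $B$ in $M(an(ABR))$. A distribution is *Markovian* with respect to $G$ if $A\perp\!\!\!\perp B\mid R$ holds for all represented triplets. (Triplets with empty $A$ or $B$ impose no condition.)

LEMMA 3.1 *Let $P$ be Markovian with respect to $G$. Then (a) holds. Moreover, if $C$ is a component, $S=C\cup pa(C)$, and $u,v\in S$ are distinct and non-adjacent in $H(C)$, then $u\perp\!\!\!\perp v\mid S\setminus\{u,v\}$.*

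**Proof:** Let $L$ be the union of the components preceding $C$ in a chain. The set $LC$ is ancestral, and no arrow within it starts in $C$. So for every ancestral $E$ with $C\subset E\subset LC$,

$$\text{a node of } C \text{ has the same neighbours in } M(E) \text{ as in } H(C). \tag{1}$$

Hence $\langle C,L\setminus pa(C)\,|\,pa(C)\rangle$ is represented. This gives $P^{LC}=P^L\cdot P_{C|pa(C)}$, and (a) follows by induction along the chain.

Since $pa(C)$ is complete in $H(C)$, we may assume $u\in C$. By (1), all neighbours of $u$ in $M(an(S))$ lie in $S\setminus\{u,v\}$, so $\langle u,v\,|\,S\setminus\{u,v\}\rangle$ is represented. □

LEMMA 3.2 *Let $P=\prod_C k_C$ be a distribution, where each $k_C$ is factorizable according to $H(C)$ and $\sum_{\mathbf x_C}k_C\le 1$. Then*

$$P^E=\prod_{C\subset E}k_C\quad\text{for every ancestral set } E, \tag{2}$$

*and $P$ is Markovian with respect to $G$.*

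**Proof:** Summing over the components outside $E$, from the last to the first, gives $\le$ in (2). The right side has total sum at most $1$ by the same procedure, and the left side has total sum $1$. So equality holds.

Let $\langle A,B|R\rangle$ be represented and put $E=an(ABR)$. Let $A'$ be the set of nodes reachable from $A$ in $M(E)$ without meeting $R$, and let $B'=E\setminus A'R$. Then $A\subset A'$, $B\subset B'$, and each complete set of $M(E)$ lies in $A'R$ or in $B'R$. By (2), $P^E=f(\mathbf x_{A'R})\,g(\mathbf x_{B'R})$. Summing over $A'\setminus A$ and $B'\setminus B$ gives $A\perp\!\!\!\perp B\mid R$. □

## 4 MARKOV EQUIVALENCE

Two chain graphs are *Markov equivalent* if they have the same Markovian distributions. We first prove a lemma about a single Bayesian network. The theorem follows from it at once.

### 4.1 MARGINALS OF A BAYESIAN NETWORK

LEMMA 4.1 *Let $D$ be a Bayesian network over $N$ and $H$ an undirected graph over $\emptyset\ne S\subset N$. Suppose that whenever $u,v\in S$ are distinct and non-adjacent in $H$, every distribution Markovian with respect to $D$ satisfies $u\perp\!\!\!\perp v\mid S\setminus\{u,v\}$. Then, for every such distribution $P$, the marginal $P^S$ is factorizable according to $H$.*

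**Proof:** Parents, families and ancestors refer to $D$. Put $E=an(S)$. By (a) and (2),

$$P^S=\sum_{\mathbf x_{E\setminus S}}\ \prod_{w\in E}P_{w|pa(w)}.$$

Call two nodes of $E$ *linked* if their families share a node outside $S$, and call the connectivity classes of this relation *groups*. Each summation variable occurs in the factors of only one group. Hence the sum splits into a product with one factor for each group $W$, and that factor depends only on the variables in $F(W)\cap S$, where $F(W)=\bigcup_{w\in W}F(w)$. It suffices to show that any distinct $u,v\in F(W)\cap S$ are adjacent in $H$.

Put $T=\{u,v\}\cup(F(W)\setminus S)$. Toss independent fair coins $\xi_i\in\{0,1\}$ for $i\in T$, and put $\xi_i=0$ for $i\in N\setminus T$. Call $w\in W$ *faulty* if $\xi$ is not constant on $F(w)\cap T$. For $i\in N$ define

$$Y_i=\begin{cases} * & \text{if } an(i) \text{ contains a faulty node},\\ \xi_i&\text{otherwise.}\end{cases}$$

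Each $Y_i$ is a function of $Y_{pa(i)}$ and $\xi_i$. Indeed, if a parent shows $*$, then so does $i$. Otherwise the parents show their values of $\xi$, and these together with $\xi_i$ tell whether $i$ is faulty. As the $\xi_i$ are independent, the distribution of $Y$ is a product of transition probabilities $k_i(y_i\,|\,\mathbf y_{pa(i)})$. By Lemma 3.2 it is Markovian with respect to $D$.

Furthermore,

$$Y_S \text{ contains no } * \iff \text{no node is faulty}\iff \xi \text{ is constant on } T.$$

The first equivalence holds because $W\subset an(S)$. The second holds because the sets $F(w)\cap T$, $w\in W$, cover $T$, those of linked nodes overlap, and $W$ is connected by links.

Put $R=S\setminus\{u,v\}$, which is disjoint from $T$. We conclude that $(Y_u,Y_v,Y_R)$ takes each of the values $(0,0,\mathbf 0)$ and $(1,1,\mathbf 0)$ with positive probability, but never takes the value $(0,1,\mathbf 0)$. So $u\perp\!\!\!\perp v\mid R$ fails for $Y$, and $u,v$ are adjacent in $H$. □

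*Remark* The first step is ordinary variable elimination; a related statement on factorization of marginals is in (Forré and Mooij 2017). The existence of a distribution with the required dependence is an instance of the completeness of $d$-separation (Geiger and Pearl 1990), (Meek 1995). The construction above adapts the familiar device of imposing a constraint by an observed auxiliary node (Pearl 1988). Since $*$ is inherited by all descendants, no node has to be added and no active path has to be selected.

### 4.2 CHAIN GRAPHS EQUIVALENT TO BAYESIAN NETWORKS

THEOREM 4.1 (Studený 1998) *Let a chain graph $G$ be Markov equivalent to a Bayesian network $D$. Then a distribution is Markovian with respect to $G$ iff it is factorizable with respect to $G$.*

**Proof:** A factorizable distribution is Markovian by Lemma 3.2 with $k_C=P_{C|pa(C)}$.

Conversely, let $P$ be Markovian with respect to $G$, and so with respect to $D$. Lemma 3.1 gives (a). Let $C$ be a component of $G$. Every distribution Markovian with respect to $D$ is Markovian with respect to $G$, so by Lemma 3.1 the graph $H(C)$ satisfies the assumption of Lemma 4.1. Thus $P^{C\cup pa(C)}$ is factorizable according to $H(C)$. Multiply it by $1/P^{pa(C)}$, read as $0$ where $P^{pa(C)}$ vanishes. This is a function on a complete set of $H(C)$, so we obtain (b). □

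EXAMPLE 4.1 Take the running example of (Studený 1998), with lines $a - b$, $b - c$, $d - e$, $f - g$ and arrows $a\to d$, $b\to f$, $d\to f$, $e\to f$. Directing the lines alphabetically gives an equivalent network. For $C=\{f,g\}$ we have $S=\{b,d,e,f,g\}$ and $E=S\cup\{a\}$. The groups are $\{a,b,d\}$, $\{e\}$, $\{f\}$, $\{g\}$, and

$$P^S=\Big(\sum_{\mathbf x_a}P^a\cdot P_{b|a}\cdot P_{d|a}\Big)\cdot P_{e|d}\cdot P_{f|bde}\cdot P_{g|f}.$$

For the first factor, coins are tossed at $a,b,d$. The set $S$ is free of $*$ exactly when the three coins agree, which forces $b$ and $d$ to be adjacent in $H(C)$.

*Remark* The proof gives more than was stated. Suppose only that every distribution Markovian with respect to $D$ is Markovian with respect to $G$. Then, by the same argument, every distribution Markovian with respect to $D$ is factorizable with respect to $G$. Here the closure graphs of $G$ need not be decomposable.

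## 5 GRAPHICAL CHARACTERIZATION

The proof of Theorem 4.1 is finished. This section shows that the result of Andersson et al. (1997), from which the original proof starts, can in turn be deduced from the theorem.

An undirected graph is *decomposable* if its cliques have a *running intersection* ordering $K_1,\dots,K_r$, meaning that for $i\ge2$ the set $R_i=K_i\cap(K_1\cup\dots\cup K_{i-1})$ lies in one earlier clique. In this section only, we use the following textbook facts (Tarjan and Yannakakis 1984), (Lauritzen 1996).

- A graph is decomposable iff it has no chordless cycle of length at least four.
- In a decomposable graph, any clique can serve as $K_1$.
- The nodes of a decomposable graph can be numbered, starting with any given complete set, so that the earlier neighbours of each node form a complete set.

THEOREM 5.1 *The following conditions on a chain graph $G$ are equivalent.*

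(i) *$G$ is Markov equivalent to a Bayesian network.*

(ii) *Every distribution Markovian with respect to $G$ is factorizable with respect to $G$.*

(iii) *Every closure graph of $G$ is decomposable.*

The step from (ii) to (iii) adapts the example of Moussouris (1974). For undirected graphs the equivalence of these two conditions is known; see (Geiger et al. 2006).

**Proof:** (i) ⇒ (ii) is Theorem 4.1.

(ii) ⇒ (iii). Suppose that some $H(C)$ has a chordless cycle of length $m\ge4$. A complete set, in particular $pa(C)$, meets the cycle in a subset of one edge. Let the variables on the cycle be binary and all others single-valued. Let one edge of the cycle demand different values at its ends, and let the remaining edges demand equal values. The number $d(\mathbf x)$ of violated demands is always odd.

Any values at the ends of one edge extend to an $\mathbf x$ with $d(\mathbf x)=1$. To see this, go round the cycle, choosing each new value to satisfy the edge just passed. Only the initial and the closing edge can be violated, and $d(\mathbf x)$ is odd.

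For $\varepsilon>0$, let the variables outside $C$ be jointly uniform, and let the conditional distribution of $C$ given them be proportional to $\varepsilon^{d(\mathbf x)}$. The normalizing factor depends only on $\mathbf x_{pa(C)}$, so this distribution is Markovian by Lemma 3.2. Its limit $P$ as $\varepsilon\to0$ is Markovian too, since independence statements are polynomial equations. By the extension property, $P(\mathbf x)>0$ iff $d(\mathbf x)=1$.

If $P$ satisfied (b), it would be a product of functions on the edges of the cycle. By the extension property none of these could vanish anywhere, so all $2^m$ configurations would have positive probability. But only $2m<2^m$ of them have $d(\mathbf x)=1$.

(iii) ⇒ (i). Number each $H(C)$ as above, starting with $pa(C)$. Order $N$ by a chain of components, and within components by these numberings. Direct all edges of $G$ forward to obtain a network $D$. For $v\in C$, the set $pa_D(v)$ consists of the earlier neighbours of $v$ in $H(C)$, so the family of $v$ is complete in $H(C)$.

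A distribution Markovian with respect to $D$ equals $\prod_vP_{v|pa_D(v)}$ by Lemma 3.1. It is Markovian with respect to $G$ by Lemma 3.2 with $k_C=\prod_{v\in C}P_{v|pa_D(v)}$.

For the converse, let $v\in C_i$. We claim that $pa_D(v)$ meets every path in $M(C_1\cup\dots\cup C_i)$ from $v$ to an earlier node. Otherwise take a shortest such path avoiding $pa_D(v)$. By (1) it is not a single edge. By minimality its inner nodes come after $v$, so they lie in $C_i$. Let $z$ be the latest of them. By (1), the two nodes next to $z$ on the path are earlier neighbours of $z$ in $H(C_i)$. They are therefore adjacent and $z$ can be skipped, a contradiction.

So under a distribution Markovian with respect to $G$, each $v$ is independent of its other predecessors given $pa_D(v)$. The distribution then equals $\prod_vP_{v|pa_D(v)}$, and it is Markovian with respect to $D$ by Lemma 3.2. □

*Remark* The explicit factors of (Studený 1998) are now available as well. Let $G$ satisfy (i), let $P$ be Markovian with respect to $G$, and take a running intersection ordering of the cliques of $H(C)$ with $pa(C)\subset K_1$. If $r\ge2$, the variables of $K_r\setminus R_r$ occur only in the last clique factor of $P^{C\cup pa(C)}$. So they are independent of the remaining variables of $H(C)$ given $R_r$, and summing them out leaves a function of $\mathbf x_{R_r}$ which an earlier factor absorbs. Induction gives

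$$P_{C|pa(C)}=P_{K_1\setminus pa(C)\,|\,pa(C)}\cdot\prod_{i=2}^{r}P_{K_i\setminus R_i\,|\,R_i}.$$

## 6 CONCLUSIONS

Sections 3 and 4 prove the factorization theorem for arbitrary finite state spaces, with zeros allowed, and rely on no quoted result. The characterization of equivalence by complexes, the decomposability theorem, the ordering of cliques and the construction of a second network are all replaced by Lemma 4.1, which consists of one summation and one example. The argument also works when equivalence is weakened to inclusion. Section 5 shows that decomposability, an input of the original proof, follows from the theorem, and that the class of chain graphs in the theorem cannot be enlarged.
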